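# Shortened tables algorithm for computing Banzhaf indices in weighted voting games

Claude

*Autonomous unpublished manuscript*

**Pessimistic computational complexity $O(2^{n/2})$**

**Pseudopolynomial computational complexity $O(nq)$ for integer games**

**Abstract:**

Meglicki showed that the Banzhaf indices of all $n$ players of a weighted voting game can be computed in time $O(n2^{n/2})$, by an algorithm that also runs in time $O(nq)$ when the weights and the quota $q$ are integers. We give a simpler proof. It runs the ordinary forward and backward dynamic programme, but keeps each table at only a few points. No pairs of coalitions are counted over intervals, and the time bounds need no polynomial division. The proof covers non-negative real weights, retains Meglicki's refined time and memory bounds, and lowers the pessimistic time to $O(2^{n/2})$. As in the original, arithmetic operations have unit cost.

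## Table of contents

1. Introduction
2. Preliminaries
3. Problem
4. Known solutions
5. Outline of the solution
6. Counting functions
7. Shortened tables
8. Main result
9. Comparison with other algorithms
10. General case (non-integer weights)
11. Further research, open problems and conclusion
12. Bibliography

## 1 Introduction

In a weighted voting game a proposal passes when the total weight of its supporters reaches a quota. The Banzhaf index measures how often a given player's vote decides the outcome.

There are two classical exact methods for computing it. Dynamic programming suits small integer weights, and splitting the players into halves suits large weights. Meglicki [10] obtained the advantages of both by combining their routines. This paper shows that the dynamic programme is enough, once it is evaluated only where necessary. The whole proof is in sections 6–8 and uses no outside result.

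## 2 Preliminaries

**Defs 1** A *weighted voting game* $[q;w_1,\dots,w_n]$ has players $P=\{1,\dots,n\}$, real weights $w_i\ge0$ and a quota $0<q\le w(P)$, where $w(S)=\sum_{i\in S}w_i$. It is an *integer game* if the weights and the quota are integers. We assume $n\ge2$, the case of one player being trivial.

**Defs 2** Player $j$ is *critical* in a coalition $S\subseteq P$ if $w(S\setminus\{j\})<q\le w(S)$. Let $\eta_j$ be the number of such coalitions. The *Banzhaf index* of $j$ is $\eta_j/\sum_i\eta_i$, and the *probabilistic Banzhaf index* is $\eta_j/2^{n-1}$.

**Defs 3** Let $m=\lceil n/2\rceil$, $A=\{1,\dots,m\}$ and $B=P\setminus A$. Let $C_A$ and $C_B$ be the numbers of distinct weights below $q$ among the subsets of $A$ and of $B$. Put $C=C_A+C_B$. Then $C=O(2^{n/2})$, and $C\le2q$ in an integer game.

## 3 Problem

The task is to compute $\eta_1,\dots,\eta_n$ exactly. Both kinds of index then follow in $O(n)$ operations.

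Time is the number of arithmetic operations, comparisons and list operations. Memory is the number of values stored besides the input and the output. The bounds of [10] are understood in the same way.

## 4 Known solutions

Horowitz and Sahni [3] introduced the partitioning method, which works with sorted lists of the subset sums of two halves. Klinz and Woeginger [6] used it to compute all Banzhaf indices in time $O(n^22^{n/2})$. Aziz and Paterson [1] asked for a faster algorithm.

For integer games, Uno [13] reached time $O(nq)$ and memory $O(q)$ with a forward and a backward table; see also Kurz [7]. Kakimura and Terai [5] reached time $O(n+q\log q)$ using formal power series.

Meglicki [10] answered the question of [1]. His algorithm takes time $O(nC)$ and memory $O(C)$. Its time is therefore $O(n2^{n/2})$ in general and $O(nq)$ for integer games. This is the result reproved here.

Hosaka, Takenaga, Kaneda and Yajima [4] showed that threshold functions have ordered binary decision diagrams of size $O(2^{n/2})$. Bolus [2] computes power indices from decision diagrams.

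Our proof borrows from this work as follows.

- The identities of section 6 are those of Uno's dynamic programme.
- Merging shifted lists, and storing a step function by its jumps, are standard for knapsack problems [3, 11].
- The size estimate in section 7 is the counterpart for tables of the bound in [4].
- The subtraction that saves memory appears in [7, 10, 13].

What we add is the choice of points at which to run the dynamic programme, and the short proof that results.

## 5 Outline of the solution

Let the players vote in order. Suppose the first $j$ of them have contributed weight $s$, and let $f_j(s)$ count the ways in which the vote can still fail.

Only $2^j$ or fewer values of $s$ can occur. On the other hand, $f_j$ is a step function with at most $2^{n-j}$ jumps. So for small $j$ we store $f_j$ at the values that occur, and for large $j$ we store it at its jumps. The bounds on the table lengths fall geometrically on both sides of $j=n/2$, so they add up to $O(2^{n/2})$.

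## 6 Counting functions

For $0\le j\le n$ and real $s$ define

$$a_j(s)=\bigl|\{S\subseteq\{1,\dots,j\}: w(S)=s\}\bigr|,$$

$$f_j(s)=\bigl|\{T\subseteq\{j+1,\dots,n\}: s+w(T)<q\}\bigr|.$$

Thus $f_j(s)=0$ for $s\ge q$, and $f_n(s)=1$ for $s<q$.

**Theorem 1** For $1\le j\le n$,

$$a_j(s)=a_{j-1}(s)+a_{j-1}(s-w_j),\tag{1}$$

$$f_{j-1}(s)=f_j(s)+f_j(s+w_j),\tag{2}$$

$$\eta_j=\sum_{s<q}a_{j-1}(s)\,\bigl(f_j(s)-f_j(s+w_j)\bigr).\tag{3}$$

**Proof** For (1) and (2), separate the sets that omit $j$ from those that contain it.

For (3), fix $S\subseteq\{1,\dots,j-1\}$ of weight $s$, and let $T$ range over the subsets of $\{j+1,\dots,n\}$. Player $j$ is critical in $S\cup\{j\}\cup T$ exactly when $s+w(T)<q\le s+w_j+w(T)$. This holds for $f_j(s)-f_j(s+w_j)$ sets $T$, and for none if $s\ge q$. Now sum over $S$. ∎

## 7 Shortened tables

For $0\le j\le n$ let

$$K_j=\begin{cases}\{\,w(S): S\subseteq\{1,\dots,j\},\ w(S)<q\,\} & \text{if } j\le m,\\[2pt] \{0\}\cup\{\,q-w(T): T\subseteq\{j+1,\dots,n\},\ w(T)<q\,\} & \text{if } j>m.\end{cases}$$

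The first kind of set has at most $\min(2^j,C_A)$ points, and the second at most $1+\min(2^{n-j},C_B)$. Since $C_A\ge1$, and by summing two geometric series,

$$|K_j|\le C,\qquad \sum_{j=0}^n|K_j|\le 2^{m+1}+2^{n-m+1}=O(2^{n/2}).\tag{4}$$

The *table* of $a_j$ or of $f_j$ is the list of the points of $K_j$ in increasing order, each with the value of the function there. These short tables contain everything that (2) and (3) require.

**Theorem 2** Let $1\le j\le n$. Given the table of $f_j$ and the sorted list $K_{j-1}$, the values $f_j(s)$ and $f_j(s+w_j)$ for all $s\in K_{j-1}$ can be found in time $O(|K_{j-1}|+|K_j|)$.

**Proof** Let $t$ be $s$ or $s+w_j$. If $t\ge q$, then $f_j(t)=0$. Otherwise let $t'$ be the largest point of $K_j$ not exceeding $t$, which exists because $0\in K_j$. We claim that $f_j(t)=f_j(t')$.

- If $j\le m$, then $t$ is the weight of a subset of $\{1,\dots,j\}$, so $t'=t$.
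- If $j>m$, the two values could differ only through a set $T\subseteq\{j+1,\dots,n\}$ with $t'<q-w(T)\le t$. But then $q-w(T)\in K_j$, contrary to the choice of $t'$.

Both arguments increase with $s$. Hence two pointers moving forward through the table find all the points $t'$. ∎

## 8 Main result

**Theorem 3** For a weighted voting game with non-negative real weights, the Banzhaf indices of all players can be computed, with unit-cost arithmetic, in time $O(\min(2^{n/2},\,nC))$ and memory $O(C)$. In particular, for integer games the same algorithm takes time $O(nq)$ and memory $O(q)$.

**Proof** The following algorithm evaluates (1)–(3) on the sets $K_j$, so it is correct by Theorem 1.

**Algorithm:**

1. Start with the table of $a_0$, which is the single pair $(0,1)$. For $j=1,\dots,m$ form the table of $a_j$ by (1): merge the previous table with its copy shifted right by $w_j$, add the values at equal points, and drop the points $\ge q$. This also produces $K_0,\dots,K_m$.

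2. Start with the table of $f_n$, which is $(0,1),(q,0)$. For $j=n,\dots,1$:
   - If $j-1>m$, form $K_{j-1}$ by merging $K_j$ with its copy shifted left by $w_j$, dropping negative and repeated points.
   - Find $f_j(s)$ and $f_j(s+w_j)$ for $s\in K_{j-1}$ by Theorem 2. Their sums form the table of $f_{j-1}$, by (2). If $j\le m$, their differences give $\eta_j$, by (3).

3. The players of $A$ are now done. Renumber the players so that $B$ comes first, and repeat steps 1 and 2 with $m=|B|$. The value of $C$ and the bounds (4) do not change.

**Complexity analysis:**

*Time.* Round $j$ of either loop costs $O(|K_{j-1}|+|K_j|)$. By (4), the total is both $O(nC)$ and $O(2^{n/2})$.

*Memory.* Every list has at most $C$ entries, and only the tables $a_j$ accumulate. To avoid storing them all, keep only the table of $a_m$ from step 1. At the start of round $j\le m$ of step 2, replace the table of $a_j$ by that of $a_{j-1}$, as follows.

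If $w_j=0$, halve the values. Otherwise use (1) in the form

$$a_{j-1}(s)=a_j(s)-a_{j-1}(s-w_j)$$

for $s\in K_j$ in increasing order. Since $K_{j-1}\subseteq K_j$, the last term is zero unless $s-w_j$ is an earlier point of $K_j$. In that case it has already been computed, and a pointer moving forward finds it. Deleting the zero entries leaves the table of $a_{j-1}$.

This adds $O(|K_j|)$ time to the round, and only a constant number of lists are held at once. ∎

**Example** For $[6;4,3,2,1]$, steps 1 and 2 produce these tables.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $K_j$ | 0 | 0, 4 | 0, 3, 4 | 0, 5, 6 | 0, 6 |
| $a_j$ | 1 | 1, 1 | 1, 1, 1 | | |
| $f_j$ | 9 | 7, 2 | 4, 3, 2 | 2, 1, 0 | 1, 0 |

They give $\eta_2=(4-3)+(2-0)=3$ and $\eta_1=7-2=5$.

## 9 Comparison with other algorithms

| Algorithm | Time in terms of $n$ | Time for integer games | Time in terms of $C$ | Memory |
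|---|---|---|---|---|
| Klinz and Woeginger [6] | $O(n^22^{n/2})$ | – | – | $O(2^{n/2})$ |
| Uno [13] | – | $O(nq)$ | – | $O(q)$ |
| Meglicki [10] | $O(n2^{n/2})$ | $O(nq)$ | $O(nC)$ | $O(C)$ |
| Theorem 3 | $O(2^{n/2})$ | $O(nq)$ | $O(nC)$ | $O(C)$ |

*Table 1: Cost of computing the Banzhaf indices of all players.*

The proof in [10] builds a generating function for each half. For every player it then divides out that player's factor and solves a separate counting problem, summing products over all pairs of exponents whose total lies in an interval. That problem has its own algorithm, with arrays of lower and upper endpoints and an array of prefix sums.

Here this counting problem does not arise. The passage from one half to the other is round $m+1$ of step 2, which applies (2) like any other round. A player's count is the weighted difference of the values that (2) adds, so no factor has to be removed to obtain it. List merging is common to both proofs. Division survives only as the subtraction in the memory argument. Without that subtraction all the time bounds still hold, and so does the memory bound $O(2^{n/2})$.

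The bounds $O(n2^{n/2})$ and $O(nq)$ could also be reached by running a partitioning algorithm for each player and switching to [13] when $q$ is small. That route needs both algorithms and does not yield $O(nC)$. A route through decision diagrams [2, 4] needs a size bound, an efficient construction of the diagram and a counting procedure on it. The sets $K_j$ are explicit, so their sizes are evident and no equivalent subgames have to be recognised.

## 10 General case (non-integer weights)

Sections 6–8 apply to real weights as written, provided that arithmetic and comparisons are exact. Integrality was used only for the inequality $C\le2q$. If the weights are integers and the quota is not, rounding the quota up gives an equivalent integer game.

## 11 Further research, open problems and conclusion

The time and memory bounds of [10] follow from three counting identities evaluated on the sets $K_j$. Theorem 3 also meets the request in section 11 of [10] for a running time below $O(n2^{n/2})$ that keeps the pseudopolynomial bound.

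We do not claim that $O(2^{n/2})$ is the best attainable time. Recent preprints [8, 12] bring the exponent for Subset Sum below $n/2$ by much heavier methods, and the comparison table in [9] also lists a counting version. It is natural to ask whether such an exponent can be obtained for all Banzhaf indices with a short proof.
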